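# Sharp Error Bounds for Activation Reuse in Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion language models (dLLMs) can be accelerated by carrying attention activations from one denoising step to the next. DARE (Frumkin et al., 2026) does this whenever the cosine drift of a token's query is at most a threshold $\tau$. Its error bound, stated for a one-layer transformer, grows exponentially with the number of steps $T$ and involves the unknown staleness of the cache. We remove both dependencies. In the same model with bounded weights, key–value reuse on $B$ tokens has worst-case Wasserstein error
$$\Theta\big(B\min\{1,\kappa\sqrt{\tau BT}\}\big),$$
where $\kappa$ bounds the condition number of the query matrix. The upper bound holds for every $T$, and the lower bound holds for $C\log B\le T\le B$ and $\tau\le 1/6$.

We also treat multi-head transformers of any fixed depth. Under masked decoding, reuse errors are amplified by only a constant factor, and the worst-case error is $\Theta(B\min\{1,\kappa\sqrt\tau\,T\})$. Finally, we show that the original bound for output reuse is false, and we prove a guarantee for a version with one additional test.

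## 1 Introduction

A dLLM generates text by repeatedly applying a bi-directional transformer to a partly finished sequence (Nie et al., 2025). Every new token can change every activation, so cached activations are only approximate. Their errors affect the sampled tokens, which then become the input of the next step.

Frumkin et al. (2026) study this feedback for two rules. DARE-KV reuses keys and values, and DARE-O reuses attention outputs. For a one-layer, single-head transformer, their Theorem 1 states that both rules satisfy
$$\sum_{i=1}^B\mathbb E\|x_i^T-\hat x_i^T\|_2\le O\Big(\sqrt\tau\sum_{t=1}^T G^{T-t}\,\mathbb E\|\Delta^{t-1}\|_2\Big).\tag{1}$$
Here $x_i^T$ and $\hat x_i^T$ are the final token embeddings without and with reuse, $\Delta^t$ lists the ages of the cache entries, and $G$ is a Lipschitz constant of the network. Their estimate of $G$ is proportional to $B$, as is the hidden constant. Once $G>1$ and the cache is used early, (1) is informative only for exponentially small $\tau$. This leaves a basic question: *how much can reuse at threshold $\tau$ actually change the generated sequence?*

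Our contributions are as follows.

- **An upper bound without $G$ or staleness.** In the model of (1), the Wasserstein error of DARE-KV is $O(B\kappa\sqrt{\tau BT})$. The main step shows that a cached token has root-mean-square distance $O(\kappa\sqrt\tau)$ from the current token, even when cache entries are very old.
- **A matching lower bound.** A one-layer ReLU transformer with five tokens and bounded weight norms attains this rate, simultaneously in $\kappa$, $\tau$, $B$ and $T$.
- **Deep models and masked decoding.** For the coupling used in (1), we replace $G^{T-t}$ by $\min\{G^{T-t},B\}$ at any depth. Under masked decoding we replace it by a constant and prove a matching lower bound.
- **A correction for output reuse.** DARE-O can have error $\Omega(B)$ after two steps, however small $\tau$ is. Testing the average drift of the context repairs this.

## 2 Related Work

**Guarantees for caching in dLLMs.** The closest work is **DARE** (Frumkin et al., 2026). We take from it the reuse rules, the one-layer model, the stepwise coupling, and the idea of converting query drift into input drift through $\kappa$.

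**Archer** (He et al., 2026) bounds the logit error of a stale prompt cache at a common sampler state. Under a margin condition, it shows that deterministic trajectories coincide. *We compare the laws of sampled sequences*, with no margin condition. Archer refreshes according to the change in the whole response, and our repair of DARE-O follows the same principle.

**SureLock** (Oba et al., 2026) bounds the terminal log-probability error at a frozen position, assuming that its stepwise KL divergences decay geometrically. *We assume no contraction.*

**SPA-Cache** (Sun et al., 2026) bounds the one-step drift of an attention output, assuming that a token's own value drift controls the drift of its context. *Our counterexample shows that some control of the context is necessary.* Zhao et al. (2026) observe a related effect empirically: similarity-based selection seldom refreshes masked positions late in decoding.

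**Perturbations of Markov chains.** Two of our tools are standard. One is coupling until the first disagreement (see Rudolf et al., 2024). The other is the KL chain rule on paths (see Arampatzis et al., 2015, and, for dLLMs, Chen and Wang, 2026). Our attention estimate uses the usual Jacobian formula (see Castin et al., 2024). The lower bound is inspired by weak selection in the Wright–Fisher model, where a small persistent bias has a large effect on fixation (Kimura, 1962).

**Our approach.** The standard tools reduce the problem to one-step logit errors. We bound those errors without bounding the age of the cache, and we construct a transformer in which the DARE rule itself produces a persistent bias. To our knowledge, no earlier work gives matching end-to-end bounds for this rule.

## 3 Models and Reuse Rules

### 3.1 Samplers and networks

We identify the tokens of a finite vocabulary with their embeddings, which are unit row vectors. Any other common radius can be absorbed into the weights and only rescales the error. Unmarked norms are Euclidean or spectral. For sequences of length $B$, let
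$$D(X,X')=\sum_{i=1}^B\|x_i-x_i'\|.$$

The initial sequence $X^0$ is fixed and may contain a mask token that is never emitted. At step $t=0,\dots,T-1$, the network computes logits $l_i(X^t)$. Each position $i\in S_t$ is then drawn independently from $p_i(X^t)=\operatorname{softmax}(l_i(X^t))$, and the other positions are kept. We consider two samplers.

- **Full resampling:** $S_t=\{1,\dots,B\}$. This is the sampler analyzed in (1).
- **Masked decoding:** the sets $S_t$ are pairwise disjoint and fixed in advance.

As in (1), $G$ is any constant with $\sum_i\|p_i(X)-p_i(X')\|_1\le G\,D(X,X')$ for all $X,X'$.

**The one-layer model.** With $W=W_QW_K^\top/\sqrt d$, define
$$z(x;Y)=\sum_j a_jy_j,\qquad a=\operatorname{softmax}\big((xWy_j^\top)_{j\le B}\big).$$
The network of Frumkin et al. is
$$l_i(X)=\Psi(z(x_i;X)),\qquad \Psi(z)=\sigma(zW_VW_OW_U)W_DE^\top,$$
where $\sigma$ is $G_\sigma$-Lipschitz. Let $\mathcal M(A,\Lambda,\kappa)$ be the class of these models in which $\|W\|\le A$, the square matrix $W_Q$ has condition number at most $\kappa$, and
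$$G_\sigma\|W_V\|\|W_O\|\|W_U\|\|W_D\|\|E\|_{2\to\infty}\le\Lambda.$$
Dimension, width and vocabulary size are unrestricted.

**Deep models.** Let $h_i^0$ be $x_i$ plus a fixed positional vector. Layer $\ell=1,\dots,L$ computes
$$u_{i,\ell}=h_i^{\ell-1}/\|h_i^{\ell-1}\|,\qquad h_i^\ell=\Phi_\ell(h_i^{\ell-1},o_{i,\ell}).$$
Here $o_{i,\ell}$ concatenates several heads $z(u_{i,\ell};U_\ell)$, where $U_\ell=(u_{j,\ell})_j$. Each head has its own score matrix of norm at most $A$, which may depend on the pair of positions, as with rotary embeddings. The Lipschitz map $\Phi_\ell$ contains the value and output projections, the residual connections and the MLP. The logits are $h_i^LE^\top$.

We assume that each full query matrix $W_{Q,\ell}$ is square with condition number at most $\kappa$. We also assume that every vector being normalized, with or without reuse, has norm at least $r_0>0$. The *architecture parameters* are $L$, $A$, $r_0$, the number of heads, $\|E\|_{2\to\infty}$ and the Lipschitz constants of the $\Phi_\ell$.

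### 3.2 KV reuse

Hats denote the run with reuse. Step $0$ is computed exactly. At later steps, each layer computes the queries $\hat q_{i,\ell}^t=\hat u_{i,\ell}^tW_{Q,\ell}$ and the drift scores
$$s_{i,\ell}^t=s(\hat q_{i,\ell}^t,\hat q_{i,\ell}^{t-1}),\qquad s(q,q')=1-\frac{\langle q,q'\rangle}{\|q\|\|q'\|}.$$
Given $\tau>0$, **DARE-KV** keeps the cached key and value of position $i$ if $s_{i,\ell}^t\le\tau$. Otherwise it recomputes them.

The staleness $\delta_{i,\ell}^t$ is the number of steps since the entry was last recomputed. The array of all these numbers is $\Delta^t$.

### 3.3 Output reuse

**DARE-O** applies the same test to decide whether to keep the attention output $\hat o_{i,\ell}$. Outputs that are recomputed use fresh keys and values.

We define **guarded DARE-O** to keep the output only if
$$s_{i,\ell}^t\le\tau\qquad\text{and}\qquad \frac1B\sum_{j=1}^B\sqrt{s_{j,\ell}^t}\le\sqrt\tau.\tag{2}$$
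The second test averages scores that have already been computed.

## 4 Reuse Error Analysis

The reference run $(X^t)$ uses no cache and starts from the same $X^0$. We compare the two runs in three ways.

- $\mathcal E_T=\mathbb E D(X^T,\hat X^T)$ under the *stepwise coupling*, which maximally couples the two draws at each position and step. This is the left side of (1).
- $\mathcal W_T$ is the minimum of $\mathbb E D(X^T,\hat X^T)$ over all couplings. This is the Wasserstein distance between the generated sequences.
- $\mathrm{TV}_T$ is the total variation distance between the laws of the whole trajectories.

We have $\mathcal W_T\le\mathcal E_T\le2B$ and $\mathcal W_T\le2B\,\mathrm{TV}_T$.

**Theorem 1.** *Consider DARE-KV with full resampling.*

*(a) There is $C=C(A,\Lambda)$ such that, for every model in $\mathcal M(A,\Lambda,\kappa)$ and all $X^0,B,T,\tau$,*
$$\frac{\mathcal W_T}{2B}\le\mathrm{TV}_T\le C\min\{1,\kappa\sqrt{\tau BT}\},\qquad 
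\mathcal E_T\le CB\kappa\sqrt\tau\sum_{k=0}^{T-1}\min\{G^k,B\}.$$

*(b) There are absolute constants $c,C_0,\Lambda_0>0$ with the following property. Let $\kappa\ge1$, $0<\tau\le1/6$, $B\ge2$ and $C_0\log B\le T\le B$. Then there is a ReLU model in $\mathcal M(0,\Lambda_0,\kappa)$, with five tokens and $d=5$, and an initial sequence for which*
$$\mathcal W_T\ge cB\min\{1,\kappa\sqrt{\tau BT}\}.$$

Part (a) is proved in Appendix A and part (b) in Appendix B. In the range of (b), the largest threshold that guarantees a small per-token Wasserstein error $\varepsilon$ is therefore of order $\varepsilon^2/(\kappa^2BT)$.

For deep models, put $\rho_i^t=\sum_\ell\delta_{i,\ell}^t+\|\Delta^t\|_1/B$.

**Theorem 2.** *Consider DARE-KV or guarded DARE-O in a deep model. Below, $C$ depends only on the architecture parameters.*

*(a) One may take $G\le C$. Under full resampling,*
$$\mathcal E_T\le C\kappa\sqrt\tau\sum_{t=1}^T\min\{G^{T-t},B\}\,\mathbb E\|\Delta^{t-1}\|_1 .$$

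*(b) Under masked decoding,*
$$\mathcal E_T\le C\kappa\sqrt\tau\sum_{t=0}^{T-1}\sum_{i\in S_t}\mathbb E\rho_i^t .$$
*In particular, $\mathcal E_T\le CB\min\{1,\kappa\sqrt\tau\,T\}$.*

*(c) Let $\kappa\ge1$, $0<\tau<1$ and $2\le T\le B$. There is a two-layer model, with architecture parameters given by absolute constants, for which masked decoding with DARE-KV has*
$$\mathcal W_T\ge \tfrac{1}{60}B\min\{1,\kappa\sqrt\tau\,T\}.$$

Parts (a) and (b) are proved in Appendix A and part (c) in Appendix C.

The constants above can be exponential in $A$, $\Lambda$ and $L$. For one-layer DARE-KV with full resampling, the proof also gives a bound with a polynomial constant, which can be compared term by term with (1):
$$\mathcal E_T\le\Lambda(1+2A)B\kappa\sqrt{2\tau}\sum_{t=1}^T\min\{G^{T-t},B\}\,\mathbb E\|\Delta^{t-1}\|_\infty.\tag{3}$$

## 5 Analysis of the Assumptions

**Output reuse without the guard.** A token that has not changed passes the query test even if its entire context has changed.

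**Proposition 1.** *(a) There is a fixed model in $\mathcal M(0,2,1)$ for which DARE-O with full resampling has $\mathcal W_2\ge(B-1)/8$ for every $\tau\in(0,1)$.*

*(b) Suppose DARE-O is applied in every layer of a deep model, with no forced refresh. Under masked decoding, the generated tokens are independent with laws $p_i(X^0)$, whatever the values of $\tau$ and $T$.*

The proof is in Appendix C. For $T=2$ and fixed $B\ge2$, the right side of (1) tends to zero with $\tau$, so (a) refutes (1) for DARE-O. The gap is at the end of the output-reuse proof of Frumkin et al. Its terms II and III involve the displacement of every position, whereas the drift test controls only the reused positions.

**Scope.** Like the analysis of Frumkin et al., ours tests the full query vector, although their implementation tests one head. We do not cover confidence-based choices of $S_t$, and we make no claim about their experiments. Under full resampling, we prove sharpness for $\mathcal W_T$ and $\mathrm{TV}_T$ in the stated range of $T$, but not for $\mathcal E_T$. Under masked decoding, the rate is sharp for both $\mathcal W_T$ and $\mathcal E_T$.

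## 6 Conclusion

The worst-case per-token Wasserstein error of query-triggered KV reuse is of order $\kappa\sqrt{\tau BT}$ in the one-layer resampling model. It is of order $\kappa\sqrt\tau\,T$ for deep masked decoding. Both rates hold until the error saturates, and neither requires a contractive network. Output reuse satisfies the bounds for deep models once the drift of the context is also tested.

## Appendix A Proofs of the Upper Bounds

### A.1 Notation and elementary estimates

Set $\eta=\kappa\sqrt{2\tau}$. A bar denotes an average over positions. Let $\hat l_i^t$ be the logits computed with the cache, and define
$$\varepsilon_i^t=\|\hat l_i^t-l_i(\hat X^t)\|_\infty,\qquad e_t=\sum_{i\in S_t}\mathbb E\varepsilon_i^t.$$

**Lemma 1.**

*(i) For nonzero $a,b$, we have $\big\|a/\|a\|-b/\|b\|\big\|\le\|a-b\|/\sqrt{\|a\|\|b\|}$.*

*(ii) For unit vectors $u,u'$, we have $\|u-u'\|\le\kappa\sqrt{2s(uW_Q,u'W_Q)}$.*

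*(iii) If $p=\operatorname{softmax}(l)$ and $p'=\operatorname{softmax}(l')$, then $\mathrm{KL}(p'\|p)\le\frac12\|l-l'\|_\infty^2$ and $\|p-p'\|_1\le\|l-l'\|_\infty$.*

*Proof.* Part (i) follows from
$$\|a-b\|^2=(\|a\|-\|b\|)^2+\|a\|\|b\|\,\big\|a/\|a\|-b/\|b\|\big\|^2.$$
For (ii), let $v,v'$ be the normalized queries, so that $\|v-v'\|=\sqrt{2s}$. The vectors $vW_Q^{-1}$ and $v'W_Q^{-1}$ have norm at least $1/\|W_Q\|$ and distance at most $\|W_Q^{-1}\|\sqrt{2s}$. Now apply (i).

For (iii), the divergence is the first-order Taylor remainder of log-sum-exp. Its Hessian form in direction $l-l'$ is a variance of the coordinates of $l-l'$, so it is at most $\|l-l'\|_\infty^2$. Pinsker's inequality gives the last claim. ∎

### A.2 Error decomposition

**Lemma 2.**

*(i) For either sampler, $\mathrm{TV}_T^2\le\frac14\sum_{t<T}\sum_{i\in S_t}\mathbb E(\varepsilon_i^t)^2$.*

*(ii) Under full resampling, $\mathcal E_T\le\sum_{t<T}\min\{G^{T-1-t},B\}\,e_t$.*

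*(iii) Suppose $\|p_i(X)-p_i(X')\|_1\le G_0D(X,X')/B$ whenever $x_i=x_i'$. Then, under masked decoding, $\mathcal E_T\le e^{G_0}\sum_{t<T}e_t$.*

*Proof.* (i) The cache is a function of the token history. By the chain rule, the KL divergence of the cached path law from the exact one is
$$\sum_{t<T}\sum_{i\in S_t}\mathbb E\,\mathrm{KL}\big(\operatorname{softmax}(\hat l_i^t)\,\big\|\,p_i(\hat X^t)\big).$$
Apply Lemma 1(iii) and Pinsker's inequality.

(ii) Write $D_t=D(X^t,\hat X^t)$. Maximally coupled draws from $p$ and $p'$ differ with probability $\frac12\|p-p'\|_1$, so their expected distance is at most $\|p-p'\|_1$.

Let $\mathcal A_n$ be the event that $X^t=\hat X^t$ for all $t\le n$. A union bound over the first disagreement gives $\mathbb P(\mathcal A_n^c)\le\frac12\sum_{t<n}e_t$. For $t\ge n$, the triangle inequality gives
$$\mathbb E[D_{t+1}\mathbf 1_{\mathcal A_n}]\le G\,\mathbb E[D_t\mathbf 1_{\mathcal A_n}]+e_t.$$
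Since $D_n=0$ on $\mathcal A_n$ and $D_T\le2B$,
$$\mathcal E_T\le B\sum_{t<n}e_t+\sum_{n\le t<T}G^{T-1-t}e_t.$$
The times $t<T$ with $G^{T-1-t}>B$ form an initial segment. Take $n$ to be its length.

(iii) A position in $S_t$ has not been written before, so it agrees in the two runs at time $t$. Hence $\mathbb ED_{t+1}\le(1+G_0|S_t|/B)\,\mathbb ED_t+e_t$. Finally, $\prod_t(1+G_0|S_t|/B)\le e^{G_0}$ because the $S_t$ are disjoint. ∎

### A.3 Lipschitz continuity of the network

**Lemma 3.** *If all arguments lie in the unit ball and the score matrices have norm at most $A$, then*
$$\|z(x;Y)-z(x';Y')\|\le2A\|x-x'\|+(1+2A)\min\Big\{\max_j\|y_j-y_j'\|,\ \frac{e^{2A}}BD(Y,Y')\Big\}.$$

*Proof.* Differentiate along the segment between the two inputs. If $c_j$ are the scores, then
$$\dot z=\sum_ja_j\dot y_j+\sum_ja_j\dot c_j(y_j-z).$$
We have $|\dot c_j|\le A(\|\dot x\|+\|\dot y_j\|)$ and $\|y_j-z\|\le2$. Thus
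$$\|\dot z\|\le2A\|\dot x\|+(1+2A)\sum_ja_j\|\dot y_j\|.$$
The weights sum to one. They also satisfy $a_j\le e^{2A}/B$, since $|c_j|\le A$. Integrating proves the claim. ∎

**Lemma 4.** *Consider an exact pass on $X$, and a pass on $X'$ in which a vector of norm $\psi_{i,\ell}$ is added to each attention output. Their logits at position $i$ differ in $\ell_\infty$ by at most*
$$C\Big(\|x_i-x_i'\|+\frac{D(X,X')}B+\sum_\ell(\psi_{i,\ell}+\bar\psi_\ell)\Big),$$
*where $C$ depends only on the architecture parameters.*

*Proof.* Let $\gamma_i^\ell$ be the distance between the two values of $h_i^\ell$. By Lemma 1(i), normalization multiplies distances by at most $1/r_0$. Lemma 3 and the Lipschitz continuity of $\Phi_\ell$ then give
$$\gamma_i^\ell\le C'(\gamma_i^{\ell-1}+\bar\gamma^{\ell-1}+\psi_{i,\ell}).$$
Adding the average of this inequality over $i$ yields
$$\gamma_i^\ell+\bar\gamma^\ell\le3C'(\gamma_i^{\ell-1}+\bar\gamma^{\ell-1}+\psi_{i,\ell}+\bar\psi_\ell).$$
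Iterate over $\ell$ and multiply by $\|E\|_{2\to\infty}$. ∎

Taking $\psi=0$ and using Lemma 1(iii) shows that $G$ and $G_0$ can be bounded in terms of the architecture parameters alone.

### A.4 The reuse error in one step: proof of Theorem 2(a,b)

Apply Lemma 4 with $X=X'=\hat X^t$. Here $\psi_{i,\ell}$ is the distance between the attention output used by the cached run and the exact attention output on that run's current layer inputs.

*KV reuse.* The key and value at position $j$ were computed from $\hat u_{j,\ell}$ at time $t-\delta_{j,\ell}^t$. By Lemma 1(ii), this vector has moved by at most $\eta$ in each subsequent step. Lemma 3 gives $\psi_{i,\ell}\le C\eta\bar\delta_\ell^t$.

*Guarded output reuse.* Both tests in (2) were passed in each of the last $\delta_{i,\ell}^t$ steps. In each of these steps, Lemma 1(ii) bounds by $\eta$ both the movement of $\hat u_{i,\ell}$ and the average movement over all positions. Lemma 3 gives $\psi_{i,\ell}\le C\eta\delta_{i,\ell}^t$.

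In both cases $\varepsilon_i^t\le C\eta\rho_i^t$. Since $\sum_i\rho_i^t=2\|\Delta^t\|_1$ and $\rho_i^t\le2LT$, Lemma 2(ii,iii) proves Theorem 2(a,b). ∎

For one-layer DARE-KV, let $y_j^t=\hat x_j^{t-\delta_j^t}$ be the *cached token* at position $j$. The map $\Psi$ is $\Lambda$-Lipschitz from $\ell_2$ to $\ell_\infty$, so Lemma 3 gives
$$\varepsilon_i^t\le\Lambda(1+2A)\min\Big\{\eta\|\Delta^t\|_\infty,\ \frac{e^{2A}}B\sum_j\|\hat x_j^t-y_j^t\|\Big\}.\tag{4}$$
The first term of the minimum and Lemma 2(ii) prove (3).

### A.5 Removing staleness: proof of Theorem 1(a)

**Lemma 5.** *In the setting of Theorem 1(a), let $M=e^{2\Lambda}$. For every $j$ and $t$,*
$$\mathbb E\|\hat x_j^t-y_j^t\|^2\le292M^5\eta^2.$$

*Proof.* Drop the hat and the index $j$. Put $\nu=\operatorname{softmax}(\Psi(0))$. Every attention average lies in the unit ball. Therefore, conditionally on the entire past, the law of the next token lies between $\nu/M$ and $M\nu$.

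Set $q=1-1/(2M)$. We claim that, for every integer $k\ge0$,
$$\mathbb P\big(\|x^t-y^t\|>2(k+1)\eta\big)\le6M^3q^k.\tag{5}$$
Assume $k\ge1$, since the case $k=0$ is trivial. Let $r=t-\delta^t$, so that $y^t=x^r$. Every move between times $r$ and $t$ has length at most $\eta$. On the event in (5), it follows that $t-r>2(k+1)$.

*Case 1: every closed ball of radius $\eta$ has $\nu$-mass at most $1/2$.* Each step has conditional probability at least $1/(2M)$ of making a move longer than $\eta$. Hence $\mathbb P(t-r\ge k)\le q^k$, and (5) follows.

*Case 2: some closed ball $H$ of radius $\eta$ has $\nu(H)>1/2$.* Let $v$ be its center. Let $J$ be the set of tokens at distance more than $2\eta$ from $v$, and put $\pi=\nu(J)$. Each step lands in $H$ with conditional probability at least $1/(2M)$, and a move from $H$ to $J$ forces a refresh.

On the event in (5), one of $x^t$ and $x^r$ is at distance more than $(k+1)\eta$ from $v$. If this holds for $x^t$, then the last $k$ tokens all miss $H$. This has probability at most $q^k$.

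If it holds for $x^r$, then three things happen:

1. $x^r\in J$.
2. The tokens $x^{r+1},\dots,x^{r+k}$ all miss $H$.
3. None of the next $\lfloor(t-r-k)/2\rfloor$ disjoint consecutive pairs of tokens lies in $H\times J$.

For a fixed value $r\ge1$, successive conditioning bounds the probability of these three events by
$$M\pi\,q^k\Big(1-\frac{\pi}{2M^2}\Big)^{\lfloor(t-r-k)/2\rfloor}.$$
If $\pi=0$, these terms vanish. Otherwise their sum over $r$ is at most $M\pi q^k\cdot4M^2/\pi=4M^3q^k$. The value $r=0$ contributes at most $q^k$. The total is at most $(2+4M^3)q^k$, which proves (5).

Finally, with $Z=\|x^t-y^t\|/(2\eta)$,
$$\mathbb EZ^2\le1+\sum_{k\ge0}(2k+3)\,\mathbb P(Z>k+1)\le1+\frac{18M^3}{(1-q)^2}=1+72M^5.\qquad∎$$

By (4), Jensen's inequality and Lemma 5, we have $\mathbb E(\varepsilon_i^t)^2\le C(A,\Lambda)\,\eta^2$ for all $i$ and $t$. Lemma 2(i,ii) now gives both bounds in Theorem 1(a). ∎

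## Appendix B Proof of Theorem 1(b)

The construction has two parts. Three nearly parallel tokens make the cache biased by an amount of order $\kappa\sqrt\tau$. Two further tokens carry a random walk that accumulates this bias and then amplifies it.

All constants in this appendix are absolute. Since $C_0\log2\le T\le B$, we can make both $B$ and $T$ exceed any given absolute constant by enlarging $C_0$.

### B.1 Amplifying a small bias

The vocabulary consists of two *signs* $\oplus,\ominus$ and three *letters* $\mathsf a,\mathsf b,\mathsf c$. A *process with control* $(\mu_t)$ starts with every token equal to $\mathsf a$. At step $t$ it draws $B$ independent tokens with
$$\mathbb P(\oplus)=\frac{1+\mu_t}8,\qquad\mathbb P(\ominus)=\frac{1-\mu_t}8,\qquad\mathbb P(\mathsf a)=\mathbb P(\mathsf b)=\mathbb P(\mathsf c)=\frac14,\tag{6}$$
where $\mu_t\in[-\frac12,\frac12]$ is a function of the history.

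Let $\xi_i^t$ equal $1$ for $\oplus$, $-1$ for $\ominus$ and $0$ for a letter. Put $m_t=\frac4B\sum_i\xi_i^t$, so that $m_0=0$ and $|m_t|\le4$. Given the past, $m_{t+1}$ has mean $\mu_t$ and variance $(4-\mu_t^2)/B\in[3/B,4/B]$. By Hoeffding's inequality, each of its tails at distance $x$ from the mean has probability at most $e^{-Bx^2/32}$.

Two such processes can be coupled by using the same letters, and the same uniform variables to choose signs. Under this *monotone coupling*, $\mu_t\le\mu_t'$ implies $m_{t+1}\le m_{t+1}'$.

For $0<w\le1/8$, let $F$ be the odd function with
$$F(m)=\min\{\tfrac12,\ m+(m-w)_+\}\qquad(m\ge0).$$
It is nondecreasing and $2$-Lipschitz. It is the identity on $[-w,w]$ and has slope at least $1$ on $[-\frac14,\frac14]$.

**Lemma 6.** *There are absolute constants $\omega,c_*\in(0,\frac18]$ such that the following holds when $C_0$ is large enough. Let $w=\omega\sqrt{T/B}$ and $0\le\vartheta\le c_*/\sqrt{BT}$.*

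*(i) If $\mu_t\le F(m_t)$ for all $t$, then $\mathbb Em_T\le0$.*

*(ii) If $\mu_t\ge F(m_t+\vartheta)$ for all $t$, then $\mathbb Em_T\ge c_*\vartheta\sqrt{BT}$.*

*Proof.* Write $\mathbb P_0$ and $\mathbb E_0$ for the Markov chain with control $F(m_t)$. Let $\phi_k(m)$ be its expected value after $k$ steps, started from $m\in[-4,4]$. By symmetry and the monotone coupling, $\phi_k$ is odd and nondecreasing. In particular $\mathbb E_0m_T=0$, and the monotone coupling proves (i). We prove (ii) in three steps.

**Step 1: escape from $[-w,w]$.** Suppose the chain starts at $m\ge w+32/\sqrt B$, and set $r_j=\min\{32(3/2)^j/\sqrt B,\ 1/4\}$. If $m_j\ge w+r_j$, then
$$F(m_j)\ge w+\min\{2r_j,\tfrac38\}\ge w+r_{j+1}+\tfrac12r_j.$$
So $m_{j+1}\ge w+r_{j+1}$, except with probability at most $e^{-Br_j^2/128}$. Over at most $B$ steps, these probabilities sum to at most
$$\sum_{j\ge0}e^{-8(9/4)^j}+Be^{-B/2048}\le0.01$$
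for large $B$. If $2\log B\le k\le B$, then $r_k=1/4$, and hence $\phi_k(m)\ge0.99/4-0.04\ge1/5$.

Now start at any $m\ge w$. By the Berry–Esseen theorem, for large $B$ the next state is at least $w+32/\sqrt B$ with probability at least
$$c_1:=\tfrac12\,\mathbb P\big(N(0,1)\ge32/\sqrt3\big).$$
By Chebyshev's inequality, the next state is negative with probability at most $4/(Bw^2)=4/(\omega^2T)$.

Fix $c_2=c_1/10$ and $\omega=c_2/28$. Since $\phi_{k-1}\ge0$ on $[0,4]$, for large $T$ we obtain
$$\phi_k(m)\ge\frac{c_1}5-\frac{16}{\omega^2T}\ge c_2\qquad(m\ge w,\ \ 2\log B+1\le k\le B).\tag{7}$$

**Step 2: the exit time.** Return to $m_0=0$. Let $n=\lfloor T/2\rfloor$, and let $R$ be the smaller of $n$ and the first time at which $|m_t|\ge w$. Under $\mathbb P_0$ the process $m_{t\wedge R}$ is a martingale, so $\mathbb E_0m_R^2\ge3\,\mathbb E_0R/B$. On the other hand,
$$m_R^2\le2w^2+2\max_{1\le t\le n}\big(m_t-F(m_{t-1})\big)^2.$$
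By the tail bound, each difference $m_t-F(m_{t-1})$ has fourth moment $O(B^{-2})$. The maximum is at most the square root of the sum of the fourth powers, so its expectation is $O(\sqrt T/B)$. Thus, for large $T$,
$$\mathbb E_0R\le\tfrac23\omega^2T+O(\sqrt T)\le\omega^2T.\tag{8}$$
Markov's inequality gives $\mathbb P_0(R=n)\le1/2$, so $\mathbb P_0(|m_R|\ge w)\ge1/2$. Also $T-R\ge2\log B+1$, and $m\phi_k(m)\ge0$ for all $m$ and $k$. The strong Markov property and (7) give
$$\mathbb E_0[m_Tm_R]=\mathbb E_0[m_R\,\phi_{T-R}(m_R)]\ge c_2w/2.\tag{9}$$

**Step 3: change of measure.** Let $\mathbb P_\vartheta$ be the law of the process with control
$$F(m_t)+\vartheta(1-m_t^2)\mathbf 1_{\{t<R\}}.$$
By the slope property of $F$, this control is at most $F(m_t+\vartheta)$. By induction under the monotone coupling, it suffices to prove the bound in (ii) for $\mathbb P_\vartheta$.

Put $g_{t,i}=(\xi_i^{t+1}-m_t|\xi_i^{t+1}|)\mathbf 1_{\{t<R\}}$ for $t<n$. By (6), the likelihood ratio is
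$$\mathcal L=\frac{d\mathbb P_\vartheta}{d\mathbb P_0}=\prod_{t,i}(1+\vartheta g_{t,i}).$$
The sum $Z=\sum_{t,i}g_{t,i}$ telescopes:
$$Z=\frac B4(m_R-N),\qquad N=\sum_{t<R}m_t\Big(\frac4B\sum_i|\xi_i^{t+1}|-1\Big).$$
The expression in parentheses has conditional mean $0$ and variance $3/B$. By (8), $\mathbb E_0N^2\le3w^2\,\mathbb E_0R/B\le3w^4$. Since $w\le\omega$, it follows that $|\mathbb E_0[m_TN]|\le7w^2\le c_2w/4$. Combining this with (9),
$$\mathbb E_0[m_TZ]\ge\frac{c_2Bw}{16}=c_3\sqrt{BT},\qquad c_3:=\frac{c_2\omega}{16}.$$

It remains to bound the nonlinear part of $\mathcal L$. List the $g_{t,i}$ in lexicographic order as $g_1,\dots,g_J$, where $J=Bn$. Under $\mathbb P_0$ they are martingale differences with conditional second moments at most $1$. The partial products $\mathcal L_j$ therefore have mean $1$ and satisfy $\mathbb E_0(\mathcal L_j-1)^2\le e^{\vartheta^2J}-1\le2\vartheta^2J$, where we used $\vartheta^2J\le1$. Moreover,
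$$\mathcal L-1-\vartheta Z=\vartheta\sum_{j\le J}(\mathcal L_{j-1}-1)g_j.$$
The summands are orthogonal, so the $L^2$ norm of the left side is at most $\sqrt2\,\vartheta^2J\le\vartheta^2BT$. Hence
$$\mathbb E_\vartheta m_T=\mathbb E_0[m_T\mathcal L]\ge c_3\vartheta\sqrt{BT}-4\vartheta^2BT.$$
Taking $c_*=c_3/8$ proves (ii). ∎

### B.2 The transformer

Use the function $F$ of Lemma 6, and set
$$\alpha=\sqrt{3\tau/2},\qquad\theta=\min\{\kappa\alpha,\tfrac12\},\qquad\beta=\min\{\theta,\ c_*/\sqrt{BT}\}.$$
Then $\alpha\le\theta\le1/2$. With $\theta'=\sqrt{1-\theta^2}$, the embeddings are
$$x_\oplus=\tfrac1{\sqrt2}(1,1,0,0,0),\qquad x_\ominus=\tfrac1{\sqrt2}(1,-1,0,0,0),$$
$$x_{\mathsf a}=\tfrac1{\sqrt2}(1,0,\theta',\theta,0),\qquad x_{\mathsf b}=\tfrac1{\sqrt2}(1,0,\theta',0,\theta),\qquad x_{\mathsf c}=\tfrac1{\sqrt2}(1,0,\theta',-\theta,0).$$
Take $W_K=0$, $W_V=W_O=E=I$ and $W_Q=\operatorname{diag}(1,1,1,\alpha/\theta,\alpha/\theta)$. The condition number of $W_Q$ is $\theta/\alpha\le\kappa$. Initially every token is $\mathsf a$.

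**The reuse rule.** The query drift for the pairs $\{\mathsf a,\mathsf b\}$ and $\{\mathsf b,\mathsf c\}$ is
$$\frac{\alpha^2}{2-\theta^2+\alpha^2}\in\Big[\frac{3\tau}4,\frac{6\tau}7\Big].$$
For $\{\mathsf a,\mathsf c\}$ it is twice as large, and so exceeds $\tau$. Between a sign and any different token it is at least $1-\sqrt{2/7}>1/6\ge\tau$. Thus an entry is reused exactly when its token stays the same or moves along an edge of the path $\mathsf a-\mathsf b-\mathsf c$. In particular, the cached and current tokens always have the same value of $\xi$.

**The MLP.** Attention is uniform, so $z$ is the average of the tokens that supply the values. Let $f$ be the fraction of these tokens equal to $\mathsf b$. Then $\sqrt2z_1=1$, $\sqrt2z_2=m/4$ and $\sqrt2z_5=\theta f$. Consequently
$$\zeta:=m+\beta\big(\tfrac3{14}-f\big)=\sqrt2\Big(\tfrac{3\beta}{14}z_1+4z_2-\tfrac\beta\theta z_5\Big)$$
is a linear form in $z$ with bounded coefficients. It takes $O(B^2)$ values, all in $[-5,5]$.

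We give the letters logit $0$, and we give $\oplus$ and $\ominus$ the logits $\chi_\pm(\zeta)=\log\frac{1\pm F(\zeta)}2$. The softmax is then exactly (6) with $\mu=F(\zeta)$.

To realize these logits, note that $|F|\le1/2$ and that $F$ has four breakpoints and slopes in $\{0,1,2\}$. Hence $|\chi_\pm|$, $|\chi_\pm'|$ and the total variation of $\chi_\pm'$ are bounded by an absolute constant. Interpolate $\chi_\pm$ linearly at the possible values of $\zeta$ and at $\pm5$. The slopes of the interpolant are averages of $\chi_\pm'$ over consecutive intervals, so their total variation is no larger than that of $\chi_\pm'$. Each interpolant therefore has the form
$$\lambda_0+\sum_{k\ge1}\lambda_k(\zeta-t_k)_+,\qquad|t_k|\le5,\qquad\sum_{k\ge0}|\lambda_k|=O(1).$$
Since $\sqrt2z_1=1$, each term is $\lambda_k$ times the ReLU of a linear form in $z$ of norm at most $10$. Assign one hidden unit to each term, and split $|\lambda_k|$ as $\sqrt{|\lambda_k|}\cdot\sqrt{|\lambda_k|}$ between its input and output weights. Then $W_U$ and $W_D$ have Frobenius norm $O(1)$. The model thus lies in $\mathcal M(0,\Lambda_0,\kappa)$ for an absolute constant $\Lambda_0$.

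### B.3 The bias of the cache

Let $f_t$ be the fraction of current tokens equal to $\mathsf b$, and let $\hat f_t$ be the fraction of cached tokens equal to $\mathsf b$. Regard both as functions of the token history. The exact run and DARE-KV are the processes with respective controls
$$\mu_t=F\big(m_t+\beta(\tfrac3{14}-f_t)\big),\qquad\hat\mu_t=F\big(m_t+\beta(\tfrac3{14}-\hat f_t)\big).$$

Merge the two signs into one class. Under *any* control, the resulting four classes are uniform and independent over all positions and all times $t\ge1$. Whether a position caches $\mathsf b$ depends only on its own class sequence. So both $f_t$ and $\hat f_t$ are averages of $B$ independent indicators, and their laws do not depend on the control.

Clearly $\mathbb Ef_t=1/4$ for $t\ge1$. The token $\mathsf b$ enters the cache only directly after a sign, an event of probability at most $1/16$ at each time. It stays cached as long as the subsequent tokens form a walk on $\mathsf a-\mathsf b-\mathsf c$, with repetitions allowed.

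Let $n_{\mathsf b}$ and $n_{\mathsf a}=n_{\mathsf c}$ be the expected lengths of such a walk from each letter, counting the starting token. They are finite, because any sign ends the walk, and they satisfy
$$n_{\mathsf b}=1+\tfrac14(2n_{\mathsf a}+n_{\mathsf b}),\qquad n_{\mathsf a}=1+\tfrac14(n_{\mathsf a}+n_{\mathsf b}).$$
Thus $n_{\mathsf b}=20/7$. Summing over the time at which $\mathsf b$ entered the cache gives $\mathbb E\hat f_t\le n_{\mathsf b}/16=5/28$ for all $t$. By Chebyshev's inequality,
$$\mathbb P\big(f_t<\tfrac3{14}\big)\le\frac{784}B\quad(t\ge1),\qquad\mathbb P\big(\hat f_t>\tfrac3{14}-\tfrac1{56}\big)\le\frac{784}B\quad(t\ge0).\tag{10}$$

### B.4 Completing the proof

Put $\vartheta=\beta/56$. Modify the two controls to
$$\min\{\mu_t,F(m_t)\}\qquad\text{and}\qquad\max\{\hat\mu_t,F(m_t+\vartheta)\}.$$
By Lemma 6, the value of $\mathbb Em_T$ for the second modified process exceeds that for the first by at least $c_*\vartheta\sqrt{BT}$.

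Each modification changes the control by at most $2\beta$. By (10) and $T\le B$, the expected number of steps at which it changes anything is at most $785$. The KL divergence between the laws (6) with parameters $\mu$ and $\mu'$ is bounded by their chi-square divergence, which is at most $(\mu-\mu')^2/2$.

By the chain rule, each modified path law has KL divergence at most $1570B\beta^2$ from its original. By Pinsker's inequality and $|m_T|\le4$, each modification changes $\mathbb Em_T$ by at most $250\beta\sqrt B$. For the original runs and large $T$, we conclude that
$$\mathbb E\hat m_T-\mathbb Em_T\ge\frac{c_*}{56}\beta\sqrt{BT}-500\beta\sqrt B\ge\frac{c_*}{112}\beta\sqrt{BT}.$$
The second embedding coordinate shows that $D(X^T,\hat X^T)\ge\frac B{4\sqrt2}|m_T-\hat m_T|$ under every coupling. Finally,
$$\beta\sqrt{BT}=\min\{\theta\sqrt{BT},c_*\}\ge c_*\min\{1,\kappa\sqrt{\tau BT}\}.$$
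This proves Theorem 1(b). ∎

## Appendix C Masked Decoding and Output Reuse

### C.1 Proof of Theorem 2(c)

Embed the mask, $\oplus$ and $\ominus$ as the three standard basis vectors of $\mathbb R^3$, in that order. Start with every position masked. Partition the positions into sets $S_t$ of size $\lfloor B/T\rfloor$ or $\lceil B/T\rceil$, and let $\varphi_t$ be the fraction written before step $t$. Put $\lambda=\min\{1,\kappa\sqrt\tau\,T/2\}$.

Both layers have a single head with uniform attention, and there are no positional vectors. The first layer has $W_Q=I$. A changed token has drift $1>\tau$, so this layer is computed exactly. Its output is the following linear function of its attention average $z$:
$$h_i^1=(z_1+z_2+z_3,\ \lambda(z_2+z_3),\ 0)=(1,\lambda\varphi_t,0).$$
The second layer has $W_Q=\operatorname{diag}(1,1/\kappa,1)$ and outputs its attention average. The logit of $\oplus$ is the second coordinate of this average, and the logit of $\ominus$ is $0$.

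The second-layer query makes angle $\arctan(\lambda\varphi_t/\kappa)$ with the first axis. In one step this angle changes by at most $2\lambda/(\kappa T)\le\sqrt\tau$, so the drift is at most $\tau/2$. Hence DARE-KV never refreshes the second layer, and it writes $\oplus$ with probability exactly $1/2$.

In the exact run, the logit of $\oplus$ lies in $[\lambda\varphi_t/\sqrt2,\,1]$. For $x\in[0,1]$ we have $e^x/(1+e^x)\ge1/2+x/5$. Also,
$$\sum_t|S_t|\varphi_t=\frac{B^2-\sum_t|S_t|^2}{2B}\ge\frac{B-\lceil B/2\rceil}2\ge\frac B6.$$
The expected numbers of $\oplus$ tokens in the two runs therefore differ by at least $\lambda B/(30\sqrt2)$. Distinct tokens are at distance $\sqrt2$, so
$$\mathcal W_T\ge\frac{\lambda B}{30}\ge\frac B{60}\min\{1,\kappa\sqrt\tau\,T\}.\qquad∎$$

### C.2 Proof of Proposition 1

(a) Use two tokens, $x_\oplus=(1,1)/\sqrt2$ and $x_\ominus=(1,-1)/\sqrt2$. Take $W_Q=W_V=W_O=E=I$ and $W_K=0$. A single ReLU unit gives $\oplus$ the logit $\sqrt2(z_1-z_2)_+$, which is twice the fraction of $\ominus$ tokens. The logit of $\ominus$ is $0$. This model lies in $\mathcal M(0,2,1)$.

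Start with every token equal to $\oplus$. After step $0$, the number $N$ of $\ominus$ tokens is $\operatorname{Binomial}(B,1/2)$ in both runs. At step $1$, the exact run draws $\oplus$ with probability $\frac12+\frac12\tanh(N/B)$ at every position.

DARE-O uses this probability at the $N$ positions that changed. The other $B-N$ positions have zero drift, keep their old outputs, and draw $\oplus$ with probability $1/2$. Comparing the expected counts of $\oplus$ gives
$$\mathcal W_2\ge\frac{\sqrt2}2\,\mathbb E\big[(B-N)\tanh(N/B)\big]\ge\frac{\tanh1}{\sqrt2}\cdot\frac{\mathbb E[N(B-N)]}B=\frac{\tanh1}{4\sqrt2}(B-1)\ge\frac{B-1}8.$$

(b) Let $i\in S_t$. The input $h_i^0$ is constant over steps $0,\dots,t$. Suppose that $h_i^{\ell-1}$ is constant over these steps. Then its query has zero drift, so layer $\ell$ keeps the attention output from step $0$, and $h_i^\ell$ is constant too. By induction on $\ell$, the logits used to write position $i$ equal $l_i(X^0)$, whatever has been sampled elsewhere. ∎
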